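# GENERIC CALMNESS OF THE BOLZA PROBLEM WITH ANALYTIC ISOPERIMETRIC CONSTRAINTS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex Bolza problems with finitely many real analytic isoperimetric equality constraints, a locally semiconcave cost and polyhedral endpoint constraints. A natural growth condition is imposed when the velocities are unbounded. We prove that, for almost every value of the constraints, the problem is calm at every Lipschitz local solution whose velocity stays away from the boundary of the velocity set. Normality is not generic in this class: there is a polynomial problem whose solutions are all abnormal for a whole interval of values. The theorem fails for semialgebraic Lagrangians of class $C^{1,\alpha}$, for any $\alpha<1$, and it fails for $C^\infty$ constraints. As an application we obtain the minimizing Sard property for all metabelian Carnot groups.

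*2020 Mathematics Subject Classification.* 49K40, 49K15, 49J52, 53C17.

*Key words and phrases.* Bolza problem, calmness, isoperimetric constraint, abnormal minimizer, Sard property.

## 1. Introduction

The isoperimetric Bolza problem $(P_s)$ consists in minimizing

$$J(x):=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt$$

over the arcs $x\in W^{1,1}([0,1],\mathbf R^n)$ satisfying

$$E(x):=\int_0^1g(t,x(t),\dot x(t))\,dt=s\in\mathbf R^k,\qquad \dot x(t)\in U\ \text{a.e.},\qquad (x(0),x(1))\in S.$$

With the additional state $y$, $\dot y=g(t,x,\dot x)$, it becomes a generalized Bolza problem in which $s$ is a part of the right endpoint. Its velocity sets are in general nonconvex.

Such a problem is *calm* when a small perturbation of the endpoint cannot lower the optimal value faster than linearly. Clarke [8] showed that calmness yields necessary conditions in normal form. Jourani [12] obtained under this hypothesis the refined Euler–Lagrange inclusion and the maximum condition without convexity. His paper ends with two problems of the above type, with $g=x_1^2\dot x_2^2$, which are calm at a solution where the constraint system is not normal. These examples raise the question studied here: how often does calmness hold, and can it hold for almost every $s$ when normality does not?

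For inequality constraints the value function is monotone, and calmness holds almost everywhere [9, Section 6.4]. For smooth equality constraints in finitely many variables, Sard's theorem gives normality almost everywhere. Neither argument applies to $(P_s)$. Indeed, Kupka [13] showed that Sard's theorem fails for cubic functions on a Hilbert space; see also [16].

The question has been studied most in sub-Riemannian geometry. There, calmness of the distance at almost every point is equivalent to the *minimizing Sard conjecture* (see Rifford [19] and Agrachev [1, Problem III]). The conjecture is known in the absence of singular minimizers satisfying the Goh condition [3], [4], in corank two [19], for Carnot groups of step at most three [15], and for metabelian groups of rank two [14]. A survey is given in [16]. Counterexamples to the Sard conjecture for arbitrary singular curves have recently appeared [17], [20].

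Our main result, Theorem 3.3, concerns an analytic $g$ and a semiconcave cost. Under the growth hypothesis (H3) below, for almost every $s$ the problem is calm at each Lipschitz local solution along which the velocity constraint is inactive. There is no restriction on $n$ or $k$, no convexity assumption and no constraint qualification. Theorem 6.3 shows that normality may nevertheless fail on an interval of values of $s$. It also shows that analyticity cannot be replaced by $C^\infty$ smoothness, nor semiconcavity by $C^{1,\alpha}$ smoothness with $\alpha<1$.

The proof separates two kinds of arcs.

- If every abnormal multiplier has a second variation of infinite rank, second order variations make the value function monotone along a cone, up to a linear term. Clarke's monotonicity argument then becomes available for equality constraints.
- The remaining arcs lift to curves in isotropic subanalytic sets. We show that their constraint values form a null set, although the lifts may change strata infinitely often.

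The first part is related to the use of second order openness in [3], [19]. Isotropic subanalytic stratifications were used for singular curves in [5].

We do not treat active velocity constraints, or dynamics in which $g$ depends on $y$. In particular, the minimizing Sard conjecture is obtained only for the class described in Section 6.2.

## 2. Notations and preliminaries

We write $\mathbf B$ for the closed unit ball and $|A|$ for the Lebesgue measure of $A$. A function $f$ on a convex set is *semiconcave with constant $C$* if $f-C|\cdot|^2$ is concave. Functions of class $C^{1,1}$ and their finite minima are locally semiconcave. Locally semiconcave functions are locally Lipschitz. They remain locally semiconcave after a $C^2$ substitution or multiplication by a positive $C^2$ function.

We use the following theorem of Chabrillac and Crouzeix [7]: a real function on $\mathbf R^k$ which is monotone with respect to a convex cone with nonempty interior is differentiable almost everywhere.

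**Lemma 2.1.** *Let $V:\mathbf R^k\to[-\infty,+\infty]$. Let $A$ be the set of points $s$ such that $V(s)$ is finite and, for some open ball $D$ and some $K,r_0>0$,*

$$V(s+re)\le V(s)+Kr\qquad(e\in D,\ 0<r<r_0).$$

*Then almost every $s\in A$ has the following property. If $c,C>0$, $r_j\to0^+$, and $D_j\subset s+Cr_j\mathbf B$ are open balls of radius $cr_j$, then*

$$\liminf_{j\to\infty}\ r_j^{-1}\Big(\sup_{D_j}V-V(s)\Big)>-\infty.\tag{2.1}$$

*Proof.* We may shrink $D$ to a rational ball with $0\notin\overline D$. Then $A$ is a countable union of sets $A_0$ such that $D,K,r_0$ are fixed on $A_0$, $V$ is bounded on $A_0$, and $\operatorname{diam}A_0<r_0\operatorname{dist}(0,D)$.

Let $\mathcal C=\{re:r\ge0,\ e\in D\}$. Choose a linear form $l$ with $l\ge K$ on $D$, and put $f=V-l$. Then $f(s')\le f(s)$ whenever $s,s'\in A_0$ and $s'-s\in\mathcal C$. Define

$$\tilde f(s')=\inf\{f(s):s\in A_0\cap(s'-\mathcal C)\},$$

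with the value $\sup_{A_0}f$ when the set is empty. This function is bounded, nonincreasing along $\mathcal C$, and equal to $f$ on $A_0$.

Almost every $s\in A_0$ is both a point of differentiability of $\tilde f$ and a density point of $\overline{A_0}$. At such a point, $D_j$ contains some $s_j\in A_0$ for all large $j$, and $V(s_j)-V(s)=O(r_j)$. □

**Lemma 2.2.** *Let $Y$ be a Euclidean space with $\dim Y>k$. Let $\mathcal E,\mathcal E_j$ be $C^2$ maps from a ball about $0\in Y$ to $\mathbf R^k$, such that the first and second derivatives of $\mathcal E_j$ converge uniformly to those of $\mathcal E$. Let $\mathcal J_j$ be real functions on this ball with common Lipschitz and semiconcavity constants. Suppose that*

$$\operatorname{rank}\langle\lambda,D^2\mathcal E(0)\rangle\ge3k+2\quad\text{for every nonzero }\lambda\perp\operatorname{Im}D\mathcal E(0).\tag{2.2}$$

*Then there are an open ball $D\subset\mathbf R^k$, numbers $K,r_0>0$, and infinitely many $j$ with the following property. For all $e\in D$ and $0<r<r_0$, some $w\in Y$ satisfies*

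$$|w|\le K\sqrt r,\qquad\mathcal E_j(w)=\mathcal E_j(0)+re,\qquad\mathcal J_j(w)\le\mathcal J_j(0)+Kr.$$

*Proof.* There is a bounded sequence of linear forms $l_j$ such that

$$\mathcal J_j(w)\le\mathcal J_j(0)+l_j(w)+C|w|^2.$$

Choose subspaces $N_j\subset\ker D\mathcal E_j(0)\cap\ker l_j$ of codimension $k+1$ in $Y$. Along a subsequence, the orthogonal projections $\Pi_j$ onto $N_j$ converge to the projection onto a subspace $N$ of the same codimension. Put $\Lambda=(\operatorname{Im}D\mathcal E(0))^\perp$. For $0\ne\lambda\in\Lambda$, the restriction $Q_\lambda$ of $\langle\lambda,D^2\mathcal E(0)\rangle$ to $N$ has rank at least $3k+2-2(k+1)=k$.

We now use a standard argument on locally linearly dependent operators (compare [6]). Choose $u_0\in N$ so that the linear map $T:\lambda\mapsto Q_\lambda(u_0,\cdot)$ on $\Lambda$ has the largest possible rank. Suppose that $T\lambda=0$ with $\lambda\ne0$. Then $Q_\lambda(u,\cdot)\in\operatorname{Im}T$ for every $u\in N$, since otherwise replacing $u_0$ by $u_0+\varepsilon u$ would increase the rank. This gives $\operatorname{rank}Q_\lambda\le k-1$,a contradiction. So $T$ is injective.

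It follows that the map

$$(u,v)\in N\times Y\longmapsto\tfrac12D^2\mathcal E(0)(u,u)+D\mathcal E(0)v$$

is a submersion at $(u_0,0)$. It has a continuous right inverse $e\mapsto(u(e),v(e))$ on some ball $e_0+2\rho\mathbf B$. Put $w(e)=\sqrt r\,\Pi_ju(e)+rv(e)$. Since $D\mathcal E_j(0)\Pi_j=0$, Taylor's formula gives

$$r^{-1}\big(\mathcal E_j(w(e))-\mathcal E_j(0)\big)\to e\qquad(j\to\infty,\ r\to0),$$

uniformly on that ball. By Brouwer's theorem, the left-hand side covers $e_0+\rho\mathbf B$ for large $j$ and small $r$. The estimate for $\mathcal J_j$ follows from $l_j\Pi_j=0$. □

Below, *subanalytic* means globally subanalytic, and *definable* means definable in $\mathbf R_{\mathrm{an},\exp}$. Both classes are o-minimal. We use the following standard tools, for which see [11]: cell decomposition (analytic in the subanalytic case), definable choice, curve selection, triangulation, Hardt triviality and Whitney stratification. We need two further facts.

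**(F1)** If $f(y,\tau)$ is subanalytic and integrable in $\tau\in[0,1]$ for each $y$, then $y\mapsto\int_0^1f(y,\tau)\,d\tau$ is definable [10].

**(F2)** Stokes' formula $\int_{\partial[0,1]^2}H^*\theta=\int_{[0,1]^2}H^*d\theta$ holds for every continuous subanalytic map $H:[0,1]^2\to\mathbf R^d$ and every smooth one-form $\theta$. This is [18], applied to the cells of the graph of $H$.

**Lemma 2.3.** *Let $f$ be a continuous definable function. Suppose that its domain is partitioned into finitely many definable $C^1$ manifolds, on each of which $f$ is $C^1$. If the differentials of these restrictions have norm at most $C$ near $y$, then*

$$\limsup_{y'\to y}\frac{|f(y')-f(y)|}{|y'-y|}\le C.$$

*If the differentials are locally bounded, then $f$ is Lipschitz along every Lipschitz curve defined on a compact interval.*

*Proof.* Suppose that the quotient exceeds some $C'>C$ arbitrarily near $y$. Curve selection gives a definable $C^1$ arc tending to $y$, contained in one of the manifolds, on which the quotient exceeds $C'$. The length of a short initial piece of this arc is asymptotic to its chord. Integrating $df$ along it gives a contradiction.

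The last assertion holds because a continuous function on an interval with bounded Dini derivatives is Lipschitz. □

## 3. Calmness of the problem $(P_s)$

**(H) BASIC HYPOTHESES.**

**(H1)** The set $U\subset\mathbf R^n$ is closed, $S\subset\mathbf R^{2n}$ is a convex polyhedron, and $g:\mathbf R^{1+2n}\to\mathbf R^k$ is of class $C^2$.

**(H2)** The functions $L:\mathbf R^{1+2n}\to\mathbf R$ and $\ell:\mathbf R^{2n}\to\mathbf R$ are locally semiconcave.

**(H3)** There is $m\ge1$ such that, on each ball of points $q=(t,x)$, the following hold for some $C$ and all $u\in U$:

- $|g|+|g_q|+|g_{qq}|\le C(1+|u|^m)$ at $(q,u)$;
- $L(\cdot,u)$ is Lipschitz and semiconcave with constant $C(1+|u|^m)$;
- if $m>1$, then $|u|^m\le C(C+L(q,u))$.

When $U$ is bounded, (H3) holds automatically with $m=1$. The data of Examples 2 and 3 of [12] satisfy (H).

An arc is *admissible* if $\dot x\in U$ a.e. and $L$ and $g$ are integrable along it. A *local solution* of $(P_s)$ minimizes $J$ among the admissible arcs which satisfy the constraints and lie in some $W^{1,1}$-neighbourhood of it.

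**Definition 3.1.** An arc $z$ is *interior* if $\dot z(t)$ belongs a.e. to a compact subset of the interior of $U$.

For $U=\mathbf R^n$, the interior arcs are just the Lipschitz arcs.

**Definition 3.2.** The problem $(P_s)$ is *calm* at a local solution $z$ if there are $\varepsilon,C>0$ such that

$$J(x)\ge J(z)-C\big(|E(x)-s|+|\beta|\big)$$

whenever $x$ is admissible, $\|x-z\|_{W^{1,1}}\le\varepsilon$, $(x(0),x(1)+\beta)\in S$ and $|E(x)-s|+|\beta|\le\varepsilon$.

This implies calmness at the right endpoint, in the sense of [8] and [12, Definition 3.2], for the problem with state $(x,y)$.

**Theorem 3.3.** *Suppose that (H) holds and that $g$ is real analytic. Then there is a Lebesgue null set $\mathcal N\subset\mathbf R^k$ such that, for every $s\notin\mathcal N$, the problem $(P_s)$ is calm at each of its interior local solutions.*

**Reformulation of the problem $(P_s)$.** We shall vary the time as well as the state. For $v=(v_0,u)$ with $v_0>0$, put

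$$\hat g(q,v)=v_0\,g(q,u/v_0),\qquad\hat L(q,v)=v_0\,L(q,u/v_0),\qquad G(\lambda,q,v)=\langle\lambda,\hat g(q,v)\rangle.$$

We denote by $G_{vq}$ the Jacobian matrix of $G_v$ with respect to $q$.

Let $z$ be a Lipschitz arc with $(z(0),z(1))\in S$, and put $q(t)=(t,z(t))$. Let $S_z$ be the linear space parallel to the smallest face of $S$ containing $(z(0),z(1))$.

**Definition 3.4.** The arc $z$ is *abnormal* if there are a unit vector $\lambda$ and a Lipschitz function $p=(p_0,\bar p):[0,1]\to\mathbf R^{1+n}$ such that, along $(\lambda,q(t),\dot q(t))$,

$$p=G_v,\quad\dot p=G_q\quad\text{a.e.},\qquad(\bar p(0),-\bar p(1))\perp S_z.\tag{3.1}$$

It is *flat* if $\lambda$ and $p$ can be chosen so that, in addition,

$$G_{vv}=0\quad\text{and}\quad G_{vq}\text{ is symmetric}\qquad\text{a.e.}\tag{3.2}$$

The symmetry in (3.2) is the Goh condition. Theorem 3.3 is an immediate consequence of the next two results.

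**Theorem 3.5.** *Under (H), for almost every $s$, the problem $(P_s)$ is calm at each interior local solution which is not flat.*

**Theorem 3.6.** *If $g$ is real analytic and $S$ is a convex polyhedron, then $\{E(z):z\text{ is flat}\}$ is contained in a countable union of $C^1$ submanifolds of dimension less than $k$.*

## 4. Proof of Theorem 3.5

In the next two lemmas, $z$ is an interior arc with endpoints in $S$ which is not flat. Let $\mathcal Y$ be the space of Lipschitz functions $w=(w_0,\bar w):[0,1]\to\mathbf R^{1+n}$ such that

$$w_0(0)=w_0(1)=0,\qquad(\bar w(0),\bar w(1))\in S_z.$$

For small $w\in\mathcal Y$, put $\mathcal E(w)=\int_0^1\hat g(q+w,\dot q+\dot w)\,dt$.

**Lemma 4.1.** *There is a finite dimensional subspace $Y\subset\mathcal Y$, with $\dim Y>k$, on which $\mathcal E$ satisfies (2.2).*

*Proof.* Let $\lambda$ be a unit vector orthogonal to $D\mathcal E(0)\mathcal Y$. The du Bois-Reymond lemma gives (3.1), so (3.2) must fail. Consider

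$$Q(w):=\langle\lambda,D^2\mathcal E(0)(w,w)\rangle=\int_0^1\big(\langle G_{vv}\dot w,\dot w\rangle+2\langle G_{vq}w,\dot w\rangle+\langle G_{qq}w,w\rangle\big)\,dt.$$

Let $t_0\in(0,1)$ be a Lebesgue point of the coefficients. Let $w_h(t)=\chi((t-t_0)/h)$, where $\chi$ is smooth with compact support. As $h\to0^+$,

$$hQ(w_h)\to\int\langle G_{vv}(t_0)\dot\chi,\dot\chi\rangle.$$

If $G_{vv}(t_0)\ne0$, this limit is nonzero for a suitable $\chi$. If $G_{vv}=0$ a.e., then

$$Q(w_h)\to2\int\langle G_{vq}(t_0)\chi,\dot\chi\rangle,$$

which is nonzero for a suitable loop $\chi$ unless $G_{vq}(t_0)$ is symmetric.

Since (3.2) fails on a set of positive measure, there are arbitrarily many functions with disjoint supports on which $Q\ne0$. They are mutually $Q$-orthogonal. Hence $Q$ has infinite rank.

Thus each such $\lambda$ gives rank at least $3k+2$ on some finite dimensional subspace, and the same subspace works for all nearby $\lambda$. By compactness, finitely many subspaces suffice. Take $Y$ containing all of them and large enough that $\dim Y>k$ and $D\mathcal E(0)Y=D\mathcal E(0)\mathcal Y$. □

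For an open set $O\subset W^{1,1}$, put

$$V_O(s)=\inf\{J(x):x\in O\text{ admissible},\ (x(0),x(1))\in S,\ E(x)=s\}.$$

**Lemma 4.2.** *Let $z\in O$. Let $x_j\to z$ in $W^{1,1}$, where the $x_j$ are admissible, have endpoints in $S$, and $|\dot x_j|^m$ is equi-integrable. Then there are an open ball $D$ and $K,r_0>0$ such that, for infinitely many $j$,*

$$V_O(E(x_j)+re)\le J(x_j)+Kr\qquad(e\in D,\ 0<r<r_0).$$

*Proof.* Choose $\rho>0$ with $\dot z(t)+2\rho\mathbf B\subset U$ a.e., and put

$$A_j=\{t:|\dot x_j(t)-\dot z(t)|\le\rho\}.\tag{4.1}$$

Then $|A_j|\to1$. Let $Y$ be given by Lemma 4.1. For $w\in Y$ define

$$(T_jw)(t)=w(0)+\int_{A_j\cap[0,t]}\Big(\dot w(\tau)+\frac1{|A_j|}\int_{A_j^c}\dot w\Big)d\tau.$$

This function has the same endpoints as $w$, and its derivative vanishes off $A_j$. Moreover, $T_jw\to w$ uniformly, and the derivatives converge boundedly in measure.

Put $q_j(t)=(t,x_j(t))$. For large $j$, and for $w$ in a small ball of $Y$ independent of $j$, the first component $\vartheta$ of $q_j+T_jw$ is a bi-Lipschitz map of $[0,1]$ onto itself. So $q_j+T_jw$ parametrizes the graph of an arc $x_j^w$.

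This arc is admissible. Its velocity is unchanged at parameters outside $A_j$ and is within $2\rho$ of $\dot z$ at parameters in $A_j$, and integrability follows from (H3). Its endpoints lie in $S$ because, near $(z(0),z(1))$, the polyhedron is invariant under small translations in $S_z$.

We also have $x_j^w\to z$ in $W^{1,1}$ as $j\to\infty$ and $w\to0$. Indeed, the operators $f\mapsto f\circ\vartheta^{-1}$ are uniformly bounded on $L^1$ and tend strongly to the identity.

Put $\mathcal E_j(w)=E(x_j^w)$ and $\mathcal J_j(w)=J(x_j^w)$. Apart from the endpoint cost, these are the integrals of $\hat g$ and $\hat L$ along $q_j+T_jw$. We split each integral in two.

- On $A_j$, the arguments stay in a fixed compact convex subset of $\{v_0>0\}$ and converge in measure to $(q+w,\dot q+\dot w)$.
- On $A_j^c$, only the argument $q$ depends on $w$. By (H3), the contributions of this set to the derivatives of $\mathcal E_j$, and to the Lipschitz and semiconcavity constants of $\mathcal J_j$, are at most $C\int_{A_j^c}(1+|\dot x_j|^m)$. This tends to $0$.

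Hence Lemma 2.2 applies. After decreasing $r_0$ and discarding finitely many $j$, the arcs $x_j^w$ that it provides belong to $O$. □

*Proof of Theorem 3.5.* Fix a countable base of open sets $O$ of $W^{1,1}$. Let $s$ lie outside the exceptional sets given by Lemma 2.1 for all the functions $V_O$. Let $z$ be an interior local solution of $(P_s)$ which is not flat, and choose $O\ni z$ in the base with $V_O(s)=J(z)$.

Lemma 4.2, applied to the constant sequence $x_j=z$, shows that $s$ belongs to the set $A$ associated with $V_O$. Therefore (2.1) holds for $V_O$ at $s$.

Suppose that the problem is not calm at $z$. Then there are admissible arcs $x_j\to z$ and vectors $\beta_j$ with $(x_j(0),x_j(1)+\beta_j)\in S$ and

$$r_j:=|E(x_j)-s|+|\beta_j|\to0,\qquad J(x_j)<J(z)-jr_j.$$

Local minimality gives $r_j>0$ for large $j$.

The functions $|\dot x_j|^m$ are equi-integrable. For $m=1$ this follows from convergence in $W^{1,1}$. For $m>1$, the nonnegative functions $f_j=C+L(\cdot,x_j,\dot x_j)$ converge in measure to $f=C+L(\cdot,z,\dot z)$, and $\limsup\int f_j\le\int f$. By Scheffé's lemma they converge in $L^1$, and (H3) gives the claim.

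With $A_j$ as in (4.1), add to $x_j$ the function $t\mapsto\beta_j|A_j\cap[0,t]|/|A_j|$. By (H2) and (H3), this changes $J$ and $E$ by $O(r_j)$. The new arcs, still denoted by $x_j$, satisfy the assumptions of Lemma 4.2, and

$$|E(x_j)-s|\le Cr_j,\qquad J(x_j)\le V_O(s)-(j-C)r_j.$$

By that lemma, for infinitely many $j$,

$$V_O\le V_O(s)-(j-C-K)r_j\quad\text{on the ball }E(x_j)+r_jD.$$

This contradicts (2.1). □

## 5. Flat arcs: proof of Theorem 3.6

It suffices to treat the flat arcs for which $|z|,|\dot z|\le R$, where $R$ is a fixed integer, and for which the smallest face containing the endpoints is a fixed face $F$ of $S$. A subscript $\lambda$ will denote the fibre of a set over $\lambda$.

**Step 1. An isotropic family.** Let $M$ be the set of all $(\lambda,q,v)$ with

$$|\lambda|=1,\qquad q\in[0,1]\times R\mathbf B,\qquad v\in\{1\}\times R\mathbf B,$$

at which $G_{vv}=0$ and $G_{vq}$ is symmetric. Put

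$$\pi(\lambda,q,v)=(\lambda,q,G_v),\qquad W=\pi(M).$$

Both $M$ and $W$ are compact and subanalytic. We write the points of $W$ as $(\lambda,q,p)$ and put $\theta=\langle p,dq\rangle$. At a point of $M$, the differential of $\pi$ satisfies

$$dp=G_{vq}\,dq+\hat g_v^{\,T}d\lambda.\tag{5.1}$$

Let $H:[0,1]^2\to W_\lambda$ be continuous and subanalytic. By definable choice, $H$ has a subanalytic lift to $M_\lambda$, and this lift is $C^1$ almost everywhere. By (5.1) and the symmetry of $G_{vq}$, we have $H^*d\theta=0$ a.e. Thus (F2) gives

$$\int_{\partial[0,1]^2}H^*\theta=0.\tag{5.2}$$

**Step 2. Local primitives.** Apply Hardt triviality to the projection of $W$ to $\lambda$. Triangulate the finitely many model fibres and take the open stars of their vertices. We obtain finitely many subanalytic sets $O_i\subset W$ with two properties:

- for each $\lambda$, the sets $O_{i,\lambda}$ form an open cover of $W_\lambda$;
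- each nonempty $O_{i,\lambda}$ has a continuous contraction to a point, and these contractions form a subanalytic family.

For $\zeta\in O_i$, let $\Phi_i(\zeta)$ be the integral of $\theta$ along the contraction path, from its centre to $\zeta$. By (F1), $\Phi_i$ is definable.

The paths have uniformly bounded lengths, since their coordinates are bounded and have a bounded number of intervals of monotonicity. Within a fibre, they depend continuously on $\zeta$ in the uniform norm. Hence $\Phi_i$ is continuous on each fibre.

Apply (5.2) to the contraction of a subanalytic path in $O_{i,\lambda}$. It shows that the integral of $\theta$ along the path equals the increment of $\Phi_i$. Consequently $d\Phi_i=\theta$ on each cell of a subanalytic decomposition of $O_{i,\lambda}$ into analytic cells. Lemma 2.3, applied to $\Phi_i$ minus a linear function of $q$, gives

$$\Phi_i(\lambda,q',p')-\Phi_i(\lambda,q,p)=\langle p,q'-q\rangle+o(|q'-q|+|p'-p|)\tag{5.3}$$

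as $(q',p')\to(q,p)$ in $O_{i,\lambda}$.

Let $\Gamma_i$ be the graph of $\Phi_i$, with last coordinate $\varphi$. By (5.3), the form $\alpha=d\varphi-\theta$ vanishes on every $C^1$ curve contained in a fibre $\Gamma_{i,\lambda}$.

**Step 3. Differentiation with respect to $\lambda$.** The unit sphere has a finite partition into definable $C^2$ manifolds $\Lambda$ over each of which, for every $i$:

(a) $\Gamma_i$ has a finite definable $C^2$ Whitney stratification whose strata project submersively to $\Lambda$;

(b) $\pi^{-1}(O_i)$ has a finite partition into definable $C^1$ manifolds which project submersively to $\Lambda$, and on each of which $(\pi,\Phi_i\circ\pi)$ is a $C^1$ map into one stratum of $\Gamma_i$.

To see this, choose the stratifications and partitions over a given $\Lambda$ without requiring submersivity. The closure of the set of critical values of the projections has dimension less than $\dim\Lambda$. Over its complement, (a) and (b) hold. Repeat the construction over the removed set, and use induction on the dimension.

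Fix $\Lambda$ and $i$. On a stratum of $\Gamma_i$, the form $\alpha$ vanishes on the kernel of $d\lambda$. Therefore

$$d\varphi-\langle p,dq\rangle=\langle\Psi_i,d\lambda\rangle\quad\text{on each stratum},\tag{5.4}$$

for a unique function $\Psi_i$ with values in $T_\lambda\Lambda$. This function is definable, and it is $C^1$ on each stratum.

Fix $\lambda\in\Lambda$ and $\mu\in T_\lambda\Lambda$, and put $f=\langle\Psi_i,\mu\rangle$ on $\Gamma_{i,\lambda}$. Call $\xi$ a *lift of $\mu$* at $\gamma\in\Gamma_{i,\lambda}$ if $\xi$ is tangent to the stratum through $\gamma$ and $d\lambda(\xi)=\mu$. Then $f(\gamma)=\alpha(\xi)$ for every lift $\xi$.

Let $\gamma_j\to\gamma$ in $\Gamma_{i,\lambda}$. Choose lifts at $\gamma$ of a basis of $T_\lambda\Lambda$. By Whitney's condition (a), they are limits of vectors tangent to the strata at $\gamma_j$. Suitable linear combinations of these vectors are lifts of $\mu$ at $\gamma_j$ which converge to a lift at $\gamma$. Hence $f$ is continuous, and lifts of $\mu$ can be chosen locally bounded.

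Take the exterior derivative of (5.4). Evaluate it on a vector $\eta$ tangent to a fibre of the stratum and on any lift $\xi$ of $\mu$. This gives

$$df(\eta)=\langle\xi_p,\eta_q\rangle-\langle\eta_p,\xi_q\rangle.\tag{5.5}$$

So the differentials of $f$ on the fibres of the strata are locally bounded. By Lemma 2.3, $f$ is Lipschitz along Lipschitz curves in $\Gamma_{i,\lambda}$.

**Step 4. Integration along a flat arc.** Let $z$ be flat, with multipliers $\lambda\in\Lambda$ and $p$. The Lipschitz curve $\zeta(t)=(\lambda,q(t),p(t))$ lies in $W$ for almost all $t$, and hence for all $t$. Since $G$ is positively homogeneous in $v$, (3.1) and (3.2) give

$$\langle p,\dot q\rangle=\langle\lambda,g\rangle,\qquad\dot p=G_q=G_{vq}^{\,T}\dot q=G_{vq}\dot q\qquad\text{a.e.}\tag{5.6}$$

Consider a closed time interval on which $\zeta$ stays in one set $O_i$. By (5.3), the curve $\gamma=(\zeta,\Phi_i\circ\zeta)$ is Lipschitz there, and

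$$\frac d{dt}\varphi(\gamma(t))=\langle\lambda,g(t,z,\dot z)\rangle\qquad\text{a.e.}\tag{5.7}$$

Almost every $t$ is a nonisolated point of the set of times spent in the stratum containing $\gamma(t)$. So, for almost every $t$, the vector $\dot\gamma(t)$ is tangent to the fibre of that stratum and $(f\circ\gamma)'(t)=df(\dot\gamma(t))$.

By (b), we may choose the lift $\xi$ in (5.5) as the image of a tangent vector at $(\lambda,q(t),\dot q(t))\in M$. Then (5.1) gives $\xi_p=G_{vq}\xi_q+\hat g_v^{\,T}\mu$. Using (5.6), the symmetry of $G_{vq}$, and the identity $\hat g_v\dot q=g$, we obtain

$$\frac d{dt}\langle\Psi_i(\gamma(t)),\mu\rangle=\langle\mu,g(t,z,\dot z)\rangle\quad\text{a.e., for every }\mu\in T_\lambda\Lambda.\tag{5.8}$$

The functions differentiated in (5.7) and (5.8) are Lipschitz, so both identities may be integrated.

**Step 5. Reduction to finite dimension.** Divide $[0,1]$ into finitely many intervals on which $\zeta$ stays successively in $O_{i_1},\dots,O_{i_r}$. Let $\gamma_l^-,\gamma_l^+\in\Gamma_{i_l}$ be the endpoints of the lifted pieces, and let $s=E(z)$. These points satisfy the following conditions.

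1. All the $\gamma_l^\pm$ lie over the same $\lambda\in\Lambda$, and $\gamma_l^+$ and $\gamma_{l+1}^-$ have the same coordinates $(q,p)$.
2. The time coordinates of $\gamma_1^-$ and $\gamma_r^+$ are $0$ and $1$. Their $x$-coordinates form a point of $F$, and their $\bar p$-coordinates satisfy the transversality condition in (3.1).
3. We have

$$\langle\lambda,s\rangle=\sum_l\big[\varphi(\gamma_l^+)-\varphi(\gamma_l^-)\big],\qquad s-\sum_l\big[\Psi_{i_l}(\gamma_l^+)-\Psi_{i_l}(\gamma_l^-)\big]\perp T_\lambda\Lambda.$$

For fixed $\Lambda$ and $(i_1,\dots,i_r)$, let $X$ be the definable set of all tuples $(s,\gamma_1^\pm,\dots,\gamma_r^\pm)$ satisfying 1–3. Decompose $X$ into $C^1$ cells on which each $\gamma_l^\pm$ stays in one stratum.

On a cell, differentiate the first relation in 3 and use (5.4). The intermediate terms $\langle p,dq\rangle$ cancel by 1, and the two extreme terms cancel by 2. By the second relation in 3, what remains is

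$$\langle\lambda,ds\rangle+\langle s,d\lambda\rangle=\langle s,d\lambda\rangle.$$

Thus $\langle\lambda,ds\rangle=0$. Since $\lambda\ne0$, the projection to $s$ has rank less than $k$ on every cell. The image of $X$ is therefore a definable set of dimension less than $k$.

There are only countably many choices of $R$, $F$, $\Lambda$ and $(i_1,\dots,i_r)$. This proves Theorem 3.6, and with it Theorem 3.3. □

## 6. Applications

### 6.1. Necessary conditions in normal form

Here $\partial$ is the limiting subdifferential, taken in $(x,u)$ for integrands, and $N(S;\cdot)$ is the normal cone.

**Corollary 6.1.** *Suppose that (H) holds, $g$ is analytic and $U$ is compact. For almost every $s$ and every interior local solution $z$ of $(P_s)$, there are $\mu\in\mathbf R^k$ and an arc $p$ such that, with $L_\mu=L+\langle\mu,g\rangle$,*

$$\dot p(t)\in\operatorname{co}\{r:(r,p(t))\in\partial L_\mu(t,z(t),\dot z(t))\}\quad\text{a.e.},$$

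$$(p(0),-p(1))\in\partial\ell(z(0),z(1))+N(S;(z(0),z(1))),$$

$$\langle p(t),\dot z(t)\rangle-L_\mu(t,z(t),\dot z(t))=\max_{u\in U}\{\langle p(t),u\rangle-L_\mu(t,z(t),u)\}\quad\text{a.e.}$$

*Proof.* For the state $(x,y)$, take the Lagrangian equal to $L$ when $\dot x\in U$ and $\dot y=g(t,x,\dot x)$, and to $+\infty$ otherwise. It is epi-measurable. It is also epi-Lipschitzian, since one can keep $\dot x$ fixed when the state varies.

By [12, Theorem 3.4], a calm local solution of such a problem satisfies the Euler–Lagrange, transversality and maximum conditions in normal form. Theorem 3.3 supplies calmness. The adjoint of $y$ is constant, and calling it $-\mu$ gives the stated relations. □

### 6.2. The minimizing Sard property

Let $\omega$ be an analytic $\mathbf R^k$-valued one-form on $\mathbf R^n$. Consider on $\mathbf R^n\times\mathbf R^k$ the distribution $\dot y=\omega(x)\dot x$, with the metric lifted from a smooth Riemannian metric on $\mathbf R^n$. A horizontal curve is *singular* if it is a critical point of the endpoint map. For background see [2].

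**Corollary 6.2.** *If this distribution is bracket generating, the endpoints of the singular length minimizers issuing from a given point form a null set. In particular, this holds in every sub-Riemannian Carnot group whose commutator subgroup is abelian, whatever its rank and step.*

*Proof.* By translation in $y$, take the initial point to be $(x_0,0)$. Fix $x_1$, and apply Theorem 3.3 with $S=\{(x_0,x_1)\}$, $U=\mathbf R^n$, $g=\omega(x)u$, $m=2$, and $L$ equal to the squared Riemannian norm. Length minimizers with constant speed are Lipschitz solutions of $(P_s)$.

For almost every $s$, the problem is calm at each such minimizer $z$. Let $w$ be Lipschitz, vanish at the endpoints and satisfy $DE(z)w=0$. Calmness gives $J(z+\varepsilon w)\ge J(z)-O(\varepsilon^2)$, so $DJ(z)w=0$. Hence $z$ lifts to a normal geodesic.

The exponential map factors through the endpoint map. So the endpoint of a singular normal geodesic is a critical value of the exponential map, and these values form a null set by Sard's theorem.

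The set of endpoints of singular minimizers is $\sigma$-compact. Indeed, minimality and singularity pass to uniform limits of constant speed curves of bounded length in a compact set. After removal of the critical values above, each section $\{x=x_1\}$ of this set is null. Fubini's theorem proves the first assertion.

In a metabelian Carnot group, use the coordinates $\exp(y)\exp(x)$, with $x$ in the first layer and $y$ in the derived algebra. Left translations by the commutator subgroup are translations in $y$. The horizontal distribution therefore has the above form, with $\omega$ polynomial. □

For this corollary, the Goh condition for strictly abnormal minimizers [4] could replace Theorem 3.5.

### 6.3. Examples

**Theorem 6.3.** *There are problems $(P_s)$, with $k=1$, $\ell=0$, $U$ a closed ball and $S$ an affine subspace, of each of the following kinds.*

*(i) The functions $g$ and $L$ are polynomial. For every $s\in[-2,2]$ global solutions exist, and all of them are interior and abnormal.*

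*(ii) For a prescribed $\alpha\in(0,1)$, $g$ is polynomial and $L$ is semialgebraic, locally $C^{1,\alpha}$ and convex in the velocity. For every $s$ near $0$ global solutions exist and are all interior. Unless $s$ is a dyadic rational, the problem is calm at none of them.*

*(iii) The functions $g$ and $L$ are $C^\infty$. For every nondyadic $s$ near $0$ there is an interior global solution at which the problem is not calm.*

As in Kupka's example [13], the constructions use binary expansions. Fix $\gamma\in(0,1)$. For $\epsilon=(\epsilon_j)_{j\ge0}$ with $\epsilon_j\in\{-1,0,1\}$, put

$$a(\epsilon)=\sum\epsilon_j2^{-j},\qquad b(\epsilon)=\sum|\epsilon_j|2^{-\gamma j},\qquad v(s)=\min\{b(\epsilon):a(\epsilon)=s\}.$$

The minimum exists for $|s|\le2$ by compactness. Put $C_0=(1-2^{-\gamma})^{-1}$.

**Lemma 6.4.** *We have $v(s)\le b(\epsilon)+C_0|s-a(\epsilon)|^\gamma$ whenever the right-hand side is less than $1$. In particular, $v(s)<1$ for $s$ near $0$.*

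*Proof.* Expand $|s-a(\epsilon)|$ in base two. The total weight $\sum2^{-\gamma j}$ of its nonzero digits is at most $C_0|s-a(\epsilon)|^\gamma$. Add these digits to $\epsilon$ one at a time, with the appropriate sign, carrying when necessary. A carry decreases the weight, because $2^{-\gamma(j-1)}<2\cdot2^{-\gamma j}$. The weight thus stays below $1$, so no place $j\le0$ is reached. Any limit point of the resulting sequences gives the estimate. □

**Example 1 (proof of (i) and (ii)).** Choose a rational $\varrho\in[1+\alpha,2)$. Then choose integers $\nu_+\ge4$ and $\nu_-=\nu_++1$ such that

$$\gamma:=\frac{\nu_++5}{\nu_-+5}\ge\frac\varrho2.$$

Put $\omega=\pi(\nu_-+5)/\log2$ and $c=1+i\omega$. The function $\eta_*(t)=\operatorname{Im}t^c=t\sin(\omega\log t)$ has the nodal intervals $I_j=[e^{-(j+1)\pi/\omega},e^{-j\pi/\omega}]$, $j\ge0$. By scaling, there are constants $h_\pm>0$ with

$$\int_{I_j}t^{\nu_-}\eta_*^4\,dt=h_-2^{-j},\qquad\int_{I_j}t^{\nu_+}\eta_*^4\,dt=h_+2^{-\gamma j}.\tag{6.1}$$

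The state is $x=(Z,Y_+,Y_-,\xi_1,\xi_2)\in\mathbf C^3\times\mathbf R^2$. The only endpoint conditions are $Z(1)=1$ and $\xi_1(1)=\xi_2(1)=0$. Write $\eta=\operatorname{Im}Z$ and

$$\phi(\eta,\xi)=3\eta^2\xi^2-2\eta\xi^3,\qquad\phi_\pm=\phi(\eta,\xi_1)\pm\phi(\eta,\xi_2).$$

Let $R$ be the vector with components

$$R_0=t\dot Z-cZ,\qquad R_l=\tfrac d{dt}\big[\xi_l(\xi_l-\eta)\big]\ \ (l=1,2),\qquad R_\pm=t\dot Y_\pm+(\nu_\pm+1+c)Y_\pm-\partial_\eta\phi_\pm,$$

and put

$$g_\pm=h_\pm^{-1}t^{\nu_\pm}\big(\phi_\pm+\operatorname{Im}(Y_\pm R_0)\big),\qquad g=g_-.$$

These are polynomials in $(t,x,\dot x)$, and they are affine in $\dot x$.

*The arcs with $R=0$.* Such an arc has $Z=t^c$, and $\xi_l=\epsilon^l_j\eta_*$ on $I_j$ for two arbitrary sequences $\epsilon^1,\epsilon^2$ of zeros and ones. Since $Y_\pm$ is bounded,

$$Y_\pm(t)=t^{-\nu_\pm-1-c}\int_0^t\tau^{\nu_\pm+c}\,\partial_\eta\phi_\pm\,d\tau.$$

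Here $\partial_\eta\phi_\pm=O(t^3)$, so these arcs are uniformly Lipschitz. Choose the ball $U$ so large that all of them are interior. Changing the $j$-th digits changes the arc by an amount tending to $0$ in $W^{1,1}$ as $j\to\infty$. By (6.1), $E=a(\epsilon^1-\epsilon^2)$ on these arcs.

*An identity for arbitrary arcs.* Let $x$ satisfy the endpoint conditions, and put $\Delta=Z-t^c$ and $d=\operatorname{Im}\Delta$. Then $R_0=t\dot\Delta-c\Delta$ and $\Delta(1)=0$. We integrate by parts and use

$$\phi(\eta_*,\xi)=\phi(\eta,\xi)-d\,\partial_\eta\phi(\eta,\xi)+3d^2\xi^2.$$

This gives

$$h_\pm\int_0^1g_\pm\,dt=\int_0^1t^{\nu_\pm}\Big[\phi(\eta_*,\xi_1)\pm\phi(\eta_*,\xi_2)-3d^2(\xi_1^2\pm\xi_2^2)-\operatorname{Im}(\Delta R_\pm)\Big]dt.\tag{6.2}$$

Since $\partial_\xi\phi=6\eta\xi(\eta-\xi)$, (6.2) shows that every arc with $R=0$ is a critical point of $E$. This gives the spatial components of (3.1). The time component follows from them because $g$ is affine in the velocity. Taking $L=|R|^2$ proves (i).

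*An estimate for arbitrary arcs.* Put $\delta=\int_0^1|R|\,dt$ and $\kappa=3\delta(1+\delta)$. Integrating the equations for $R_0$ and $R_l$ from $t=1$, we obtain successively

$$|\Delta|\le\frac\delta t,\qquad|\xi_l(\xi_l-\eta)|\le\delta,\qquad|\xi_l|\le|\eta|+\sqrt\delta\le\frac{2(1+\delta)}t.$$

Consequently

$$|\xi_ld|\le\kappa t^{-2},\qquad|\xi_l(\xi_l-\eta_*)|\le\kappa t^{-2}.\tag{6.3}$$

We have the factorizations

$$\phi(\eta,\xi)=\eta\xi^2(3\eta-2\xi),\qquad\phi(\eta,\xi)-\eta^4=-\eta(\xi-\eta)^2(\eta+2\xi).$$

They show that $|\phi(\eta,\xi)-e\eta^4|\le8\xi^2(\xi-\eta)^2$ when $e\in\{0,1\}$ is chosen so that $e\eta$ is nearest to $\xi$.

The set $\{t\in I_j:\eta_*^2>4\kappa t^{-2}\}$ is an interval, because $\log(t|\eta_*|)$ is concave in $\log t$ on $I_j$. On this interval (6.3) excludes $\xi_l=\eta_*/2$, so the nearest digit is a constant $\epsilon_j^l$. If the interval is empty, put $\epsilon_j^l=0$. On the rest of $I_j$ we have $\eta_*^4\le16\kappa^2t^{-4}$. Hence

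$$|\phi(\eta_*,\xi_l)-\epsilon_j^l\eta_*^4|\le24\kappa^2t^{-4}\quad\text{on }I_j.$$

Put $\epsilon=\epsilon^1-\epsilon^2$. Since $\nu_\pm\ge4$, relations (6.1)–(6.3) yield a constant $C_1$, independent of $x$, such that

$$|E(x)-a(\epsilon)|+\Big|\int_0^1g_+\,dt-b(\epsilon^1)-b(\epsilon^2)\Big|\le C_1(\delta^2+\delta^4).\tag{6.4}$$

*The Lagrangian for (ii).* Take

$$L=g_++K(|R|^\varrho+|R|^4).$$

It has the stated regularity and convexity. By Jensen's inequality, the integral of its second term is at least $K(\delta^\varrho+\delta^4)$. The exponents $2$, $2\gamma$ and $4\gamma$ lie in $[\varrho,4]$. So, for $K$ large, (6.4) gives

$$J(x)\ge b(\epsilon^1)+b(\epsilon^2)+C_0|E(x)-a(\epsilon)|^\gamma+\delta^\varrho.$$

Let $v(s)<1$. Splitting an optimal signed sequence into its positive and negative parts gives a feasible arc with $R=0$ and cost $v(s)$. Conversely, let $x$ be feasible with $J(x)\le v(s)$. Since $b(\epsilon)\le b(\epsilon^1)+b(\epsilon^2)$, Lemma 6.4 gives $J(x)\ge v(s)+\delta^\varrho$. Thus the optimal value is $v(s)$, and every global solution has $R=0$.

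If $s$ is not dyadic, such a solution has infinitely many nonzero digits. Erasing one at place $j$ changes $E$ by $\pm2^{-j}$ and lowers $J$ by $2^{-\gamma j}$. The modified arcs converge to the solution as $j\to\infty$. Since $\gamma<1$, the problem is not calm there. This proves (ii). □

**Example 2 (proof of (iii)).** Let $n=1$, $U=[-1,1]$, $S=\mathbf R^2$ and $\gamma=1/2$. Put $l_j=c(j+1)^{-2}$, with $c>0$ small. Place intervals $I_j=[t_j-l_j,t_j+l_j]$ consecutively in a compact subset of $(0,1)$, with a gap of length $20l_j$ between $I_j$ and $I_{j+1}$.

Choose smooth functions as follows:

- $\beta\ge0$ is supported in $[-\frac12,\frac12]$ and has integral $1$;
- $\tilde\beta\ge0$ is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$;
- $\psi$ is odd, $|\psi|\le1$, $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$;
- $\chi\ge0$ is even, equals $1$ on $[1,4]$, and vanishes at $0$ and on $[5,\infty)$.

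With $\tau_j=(t-t_j)/l_j$, put

$$g=\sum_j\frac{2^{-j}}{l_j}\beta(\tau_j)\psi\Big(\frac x{l_j}\Big),\qquad L=\sum_j\frac{2^{-j/2}}{l_j}\Big[\beta(\tau_j)\psi\Big(\frac x{l_j}\Big)^2+C_0\tilde\beta(\tau_j)\chi\Big(\frac x{l_j}\Big)\Big].$$

Both series converge uniformly together with all their derivatives.

Let $x$ be admissible. Call $j$ *good* if $\psi(x/l_j)$ is a constant $\epsilon_j\in\{-1,0,1\}$ for $|\tau_j|\le\frac12$. For the other indices, put $\epsilon_j=0$. If $j$ is not good, then $2<|x|/l_j<3$ at some time of this interval. Since $|\dot x|\le1$, we then have $1\le|x|/l_j\le4$ throughout it. Therefore

$$J(x)\ge b(\epsilon)+C_0\sum_{j\text{ not good}}2^{-j/2}\ge b(\epsilon)+C_0|E(x)-a(\epsilon)|^{1/2}.$$

Conversely, given $\epsilon$, take $x=5\epsilon_jl_j$ on $I_j$, affine on the gaps, and extended continuously by constants. This arc has $|\dot x|\le\frac12$, $E=a(\epsilon)$ and $J=b(\epsilon)$. By Lemma 6.4, it is a global solution when $\epsilon$ attains $v(s)<1$. For nondyadic $s$, erasing its digits one at a time disproves calmness, as in Example 1. □

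## References

[1] A. A. Agrachev, *Some open problems*, in Geometric Control Theory and Sub-Riemannian Geometry, Springer INdAM Ser. **5**, Springer, 2014, pp. 1–13.

[2] A. Agrachev, D. Barilari and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

[3] A. Agrachev and P. Lee, *Optimal transportation under nonholonomic constraints*, Trans. Amer. Math. Soc. **361** (2009), 6019–6047.

[4] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire **13** (1996), 635–690.

[5] A. Belotto da Silva, A. Parusiński and L. Rifford, *The analytic minimal rank Sard conjecture*, arXiv:2208.01392.

[6] M. Brešar and P. Šemrl, *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc. **351** (1999), 1257–1275.

[7] Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Stud. **30** (1987), 1–16.

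[8] F. H. Clarke, *The generalized problem of Bolza*, SIAM J. Control Optim. **14** (1976), 682–699.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[10] G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. **44** (2000), 884–888.

[11] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[12] A. Jourani, *Lagrangian and Hamiltonian necessary conditions for the generalized Bolza problem and applications*, J. Nonlinear Convex Anal. **10** (2009), 437–454.

[13] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc. **16** (1965), 954–957.

[14] E. Le Donne, A. Lerario, L. Nalon, N. Paddeu and L. Rizzi, *Sard property for rank 2 polarizations in metabelian Lie groups*, preprint, 2025.

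[15] E. Le Donne, R. Montgomery, A. Ottazzi, P. Pansu and D. Vittone, *Sard property for the endpoint map on some Carnot groups*, Ann. Inst. H. Poincaré Anal. Non Linéaire **33** (2016), 1639–1666.

[16] A. Lerario, L. Rizzi and D. Tiberio, *Sard properties for polynomial maps in infinite dimension*, arXiv:2407.02296.

[17] A. Lerario, L. Rizzi and D. Tiberio, *A sub-Riemannian endpoint map with no regular values*, arXiv:2609.05991.

[18] W. Pawłucki, *Quasi-regular boundary and Stokes' formula for a sub-analytic leaf*, in Seminar on Deformations, Lecture Notes in Math. **1165**, Springer, 1985, pp. 235–252.

[19] L. Rifford, *Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry*, J. Éc. polytech. Math. **10** (2023), 1195–1244.

[20] B. Wang and I. Zelenko, *An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps*, arXiv:2610.24080.
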